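\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Ip}{\textup{(I$^+$)}}
\newcommand{\Imi}{\textup{(I$^-$)}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\gph}{gph}

\begin{document}
\title{Inclusions between the two second-order tangent sets, and optimality conditions without a curvature term}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The outer second-order tangent set of a convex set lies in its asymptotic second-order tangent cone. We ask which other sets satisfy this inclusion, and which satisfy the opposite one. We answer both questions for closed semialgebraic sets, with no regularity assumption. The first inclusion holds everywhere if and only if the curvature term can be omitted from the second-order sufficient condition for every problem with the given constraint set. The opposite inclusion holds everywhere if and only if it can be omitted from the second-order necessary condition. Both hold exactly for finite unions of convex polyhedra. The first inclusion also characterizes the sets on which every B-stationary point of a convex function is a local minimizer, and it survives intersections without a constraint qualification. Such a set is a finite union of convex sets in $\R^2$ and a countable, but not always finite, union in $\R^3$. In $\R^4$ it need not be a countable union of convex sets.

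\vskip 10pt
\noindent{\bf Key words.}\quad outer second-order tangent set, asymptotic second-order tangent cone, curvature term, directional optimality, semialgebraic set, disjunctive constraint, union of convex sets
\end{abstract}

\section{Introduction}
This paper concerns the set-constrained problem
\begin{equation}\label{op}
\min f(x)\quad{\rm s.t.}\quad g(x)\in K,
\end{equation}
with $f:\R^n\to\R$ and $g:\R^n\to\R^m$ of class $C^2$ and $K\subseteq\R^m$ closed. We write $C:=g^{-1}(K)$ and $L(x,\lambda):=f(x)+\ip{\lambda}{g(x)}$.

For a nonlinear program, second-order optimality conditions are sign conditions on $\nabla^2_{xx}L(\bar x,\lambda)(d,d)$ for critical directions $d$. Gfrerer \cite{gf14} obtained conditions of the same form when $K$ is a finite union of convex polyhedra. For other sets a curvature term appears. Under directional metric subregularity, and if the outer second-order tangent set $T^2_K(g(\bar x);\nabla g(\bar x)d)$ is nonempty, Gfrerer et al.\ \cite[Theorem 2]{gyz} found at every local minimizer a multiplier with
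\begin{equation}\label{nec}
\nabla^2_{xx}L(\bar x,\lambda)(d,d)-\hat\sigma_{T^2_K(g(\bar x);\nabla g(\bar x)d)}(\lambda)\ge0,
\end{equation}
where $\hat\sigma$ is the lower generalized support function. The classical sufficient condition
\begin{equation}\label{suf}
\nabla^2_{xx}L(\bar x,\lambda)(d,d)-\sigma_{T^2_K(g(\bar x);\nabla g(\bar x)d)}(\lambda)>0
\end{equation}
assumes outer second-order regularity of $K$; see \cite[Theorem 3.86]{bs} and \cite[Theorem 4]{gyz}. Benko et al.\ \cite[Theorem 3.3]{bgyzz} avoided this assumption by taking a second subderivative as the curvature term. Ouyang, Ye and Zhang \cite{oyz} avoided it by combining \eqref{suf} with a strict sign condition on Penot's asymptotic second-order tangent cone $T''_K$ \cite{pen}. They also extended \eqref{nec} to points that are optimal in one direction only. The two tangent sets have since been applied to weak sharp minima \cite{moyz}, and $T^2_K$ has been computed for classes of singular semialgebraic sets \cite{le}.

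In \cite{oyz} the two sets supply separate pieces of information. It is recalled there that $T^2_K\subseteq T''_K$ when $K$ is convex. For the complement of an open ball the inclusion goes the other way, and for a circle neither inclusion holds. So it is natural to ask which sets satisfy
\begin{align}
T^2_K(y;h)&\subseteq T''_K(y;h)\qquad\forall y\in K,\ h\in T_K(y),\tag{I$^+$}\\
T^2_K(y;h)&\supseteq T''_K(y;h)\qquad\forall y\in K,\ h\in T_K(y).\tag{I$^-$}
\end{align}
To our knowledge this question has not been considered. We answer it for all closed semialgebraic sets, a class that contains the polyhedral, second-order and semidefinite cones and their complementarity sets.

The two inclusions turn out to govern the two curvature terms. By Theorem \ref{t:suf}, \Ip\ holds if and only if
\begin{equation}\label{suf0}
\nabla_xL(\bar x,\lambda)=0,\qquad \sigma_{T''_K(g(\bar x);\nabla g(\bar x)d)}(\lambda)\le0,\qquad \nabla^2_{xx}L(\bar x,\lambda)(d,d)>0
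\end{equation}
implies second-order growth in direction $d$, whatever $f$ and $g$ are. In contrast with \cite[Corollary 4.15]{oyz}, the inequality on $T''_K$ in \eqref{suf0} is not strict. By Theorem \ref{t:nec}, \Imi\ holds if and only if \eqref{nec} can always be replaced by
\begin{equation}\label{nec0}
\nabla^2_{xx}L(\bar x,\lambda)(d,d)\ge0.
\end{equation}
Sufficient conditions without a curvature term are classical for convex $K$ (see \cite[Section 3.3]{bs}), and \cite{gf14} covers unions of polyhedra. Our results determine exactly how far these theorems extend among semialgebraic sets.

We also show that \Ip\ is equivalent to positive semidefiniteness of the graphical derivative of the normal cone mapping. Semidefiniteness conditions of this kind are known to detect monotonicity and convexity in the presence of hypomonotonicity or prox-regularity; see Chieu et al.\ \cite{clmn} and Phat and Rockafellar \cite{pr}. Complementarity sets are typically not prox-regular, and we make no such assumption. One might then expect \Ip\ to describe finite unions of convex sets. This is correct in the plane and false in higher dimensions.

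For a closed semialgebraic set, our contributions can be summarized as follows.
\begin{itemize}
\item \Ip\ holds if and only if all B-stationary points of convex functions are local minimizers. \Imi\ holds if and only if all tangent directions are feasible. Each inclusion, at every singular point and in every direction, is decided by the ordinary Hessian of the squared distance function at generic points.
\item The curvature term can be omitted from both optimality conditions if and only if the set is a finite union of convex polyhedra. For the complementarity set of a nonpolyhedral convex cone it can be omitted from neither.
\item \Ip\ is preserved by intersections and affine preimages with no qualification condition, and it forces $T''_K(y;h)=T_{T_K(y)}(h)$.
\item \Ip\ guarantees a finite convex decomposition exactly in dimensions at most $2$, and a countable one exactly in dimensions at most $3$.
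\end{itemize}

Section 2 collects notation and proves two lemmas that serve both inclusions. Section 3 characterizes the inclusions for an abstract set. Section 4 applies the results to problem \eqref{op}, and Section 5 treats convex decompositions.

\section{Notations and Preliminary Results}
Throughout, $S$ is a nonempty closed subset of $\R^n$. Its distance function, support function and polar cone are $d(\cdot,S)$, $\sigma_S$ and $S^\circ$. We write $B_r(x)$ for a closed ball, and $\cl$, $\bd$, $\gph$ for closure, boundary and graph.

\subsection{Tangent and Normal Cones}
For $x\in S$, let $T_S(x):=\limsup_{t\downarrow0}(S-x)/t$ be the tangent cone, $\hat N_S(x):=T_S(x)^\circ$ the Fr\'echet normal cone and $N_S(x)$ the limiting normal cone. The point $x$ is \emph{B-stationary} for a differentiable function $f$ on $S$ if $-\nabla f(x)\in\hat N_S(x)$. A vector $\lambda$ is a \emph{proximal normal} at $x$ if $\ip{\lambda}{y-x}\le c\|y-x\|^2$ for some $c$ and all $y\in S$ near $x$. In that case $x$ is the unique point of $S$ nearest to $x+\tau\lambda$ for small $\tau>0$. The pairs $(x,\lambda)$ with $\lambda$ proximal at $x$ are dense in $\gph N_S$ \cite[Example 6.16 and Exercise 6.18]{rw}.

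\begin{definition}[Second-Order Tangent Sets \cite{bs,pen}]
For $x\in S$ and $d\in T_S(x)$,
\begin{align*}
T^2_S(x;d)&:=\{w\mid\exists\, t_k\downarrow0,\ w_k\to w:\ x+t_kd+\tfrac12t_k^2w_k\in S\},\\
T''_S(x;d)&:=\{w\mid\exists\, t_k,r_k\downarrow0,\ t_k/r_k\to0,\ w_k\to w:\ x+t_kd+\tfrac12t_kr_kw_k\in S\}.
\end{align*}
\end{definition}
For $d=0$ both sets equal $T_S(x)$. We need three elementary properties.

\begin{lemma}\label{l:elem}
Let $x\in S$ and $d\in T_S(x)$.
\begin{enumerate}[{\rm(i)}]
\item $\R d\subseteq T_{T_S(x)}(d)\subseteq T''_S(x;d)$.
\item If $kw\in T^2_S(x;d)$ for all integers $k\ge1$, then $w\in T''_S(x;d)$.
\item If $\lambda$ is a proximal normal at $x$ and $\ip{\lambda}{d}=0$, then $\sigma_{T''_S(x;d)}(\lambda)\le0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The first inclusion holds because $T_S(x)$ is a cone. For the second, let $d+\frac12r_kw_k\in T_S(x)$ with $r_k\downarrow0$ and $w_k\to w$. Choose $t_k\in(0,r_k/k)$ such that $x+t_k(d+\frac12r_kw_k)$ is within $t_kr_k/k$ of $S$.

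(ii) Choose $t_k\in(0,k^{-2})$ and $\|e_k\|\le1$ with $x+t_kd+\frac12t_k^2(kw+e_k)\in S$, and put $r_k:=kt_k$.

(iii) If $x+t_kd+\frac12t_kr_kw_k\in S$ as in the definition, the proximal inequality gives $\ip{\lambda}{w_k}\le O(t_k/r_k)$.
\end{proof}

The directional neighborhoods of $d$ are the sets
$$V_{\rho,\delta}(d):=\big\{w\in B_\delta(0)\ \big|\ \big\|\|d\|w-\|w\|d\big\|\le\rho\|w\|\|d\|\big\},\qquad\rho,\delta>0.$$
Let $\bar x\in C$. Following \cite{oyz}, $\bar x$ is a \emph{local optimal solution in direction $d$} if
\begin{equation}\label{growth}
f(x)\ge f(\bar x)+\kappa\|x-\bar x\|^2\qquad\forall x\in C\cap(\bar x+V_{\rho,\delta}(d))
\end{equation}
holds with $\kappa=0$ for some $\rho,\delta$. \emph{Second-order growth in direction $d$} means \eqref{growth} with some $\kappa>0$. The metric subregularity constraint qualification (MSCQ) holds at $\bar x$ in direction $d$ if $d(x,C)\le c\,d(g(x),K)$ on some $\bar x+V_{\rho,\delta}(d)$ for some $c$. With $N_K(y;h):=\limsup_{t\downarrow0,h'\to h}\hat N_K(y+th')$, the directional M-multipliers form the set
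$$\Lambda(\bar x;d):=\{\lambda\in N_K(g(\bar x);\nabla g(\bar x)d)\mid\nabla_xL(\bar x,\lambda)=0\}.$$
The lower generalized support function of a nonempty closed set $A$ is
$$\hat\sigma_A(\lambda):=\liminf_{\lambda'\to\lambda}\ \inf\{\ip{\lambda'}{w}\mid w\in A,\ \lambda'\in N_A(w)\}.$$

\begin{proposition}[{\cite[Proposition 3.4 and Theorem 4.7]{oyz}}]\label{p:oyz}
Let $\bar x$ be a local optimal solution of \eqref{op} in a direction $d\in T_C(\bar x)$ with $\nabla f(\bar x)d=0$.
\begin{enumerate}[{\rm(i)}]
\item $\nabla f(\bar x)w+\nabla^2f(\bar x)(d,d)\ge0$ for all $w\in T^2_C(\bar x;d)$.
\item If MSCQ holds at $\bar x$ in direction $d$ and $T^2_K(g(\bar x);\nabla g(\bar x)d)\ne\emptyset$, then some $\lambda\in\Lambda(\bar x;d)$ satisfies \eqref{nec}.
\end{enumerate}
\end{proposition}

\subsection{The Distance Function of a Semialgebraic Set}
We use the following standard facts \cite{bcr,vdd}.
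\begin{itemize}
\item Sets defined from semialgebraic data by first-order formulas are semialgebraic. Semialgebraic set-valued mappings have semialgebraic selections, and the curve selection lemma holds.
\item A nonempty semialgebraic set $Z$ has a cylindrical decomposition into finitely many analytic cells, and $\dim(\cl Z\setminus Z)<\dim Z$. A semialgebraic function on an open set is analytic outside a closed semialgebraic subset of smaller dimension.
\item A semialgebraic curve $u(t)$ is given for small $t>0$ by a convergent Puiseux series, which may be differentiated termwise. Hence either $u=0$ for small $t$, or $u(t)=t^\beta(a+o(1))$ with $a\ne0$ and $\beta\in\mathbb Q$.
\end{itemize}
In particular, a semialgebraic family $(A_t)_{t>0}$ of nonempty closed sets satisfies
\begin{equation}\label{lim}
\lim_{t\downarrow0}d(p,A_t)=d\big(p,\limsup_{t\downarrow0}A_t\big)\qquad\forall p.
\end{equation}
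Indeed, the equality with $\liminf$ on the left holds for any family \cite[Lemma 2]{gyz}, and here the limit exists in $[0,\infty]$.

Let $S$ be semialgebraic and put $\phi_S:=\frac12d(\cdot,S)^2$. The points near which $\phi_S$ is $C^2$ form a dense open semialgebraic set $O_S$. Each $p\in O_S$ has the unique nearest point $\pi(p)=p-\nabla\phi_S(p)$ in $S$. We write $M=M_S(p):=\nabla^2\phi_S(p)$, so that $\nabla\pi=I-M$. Since $\frac12\|\cdot\|^2-\phi_S$ is convex and $\|\nabla\phi_S\|^2=2\phi_S$, we have
\begin{equation}\label{M}
M\preceq I,\qquad (I-M)\nabla\phi_S=0\qquad\text{on }O_S.
\end{equation}

For $\varepsilon\in\{+1,-1\}$, we say that \emph{$N_S$ has sign $\varepsilon$} if
$$\varepsilon\ip{d}{\eta}\ge0\qquad\forall z\in\gph N_S,\ (d,\eta)\in T_{\gph N_S}(z).$$
This says that the graphical derivative of $N_S$ is everywhere positive, respectively negative, semidefinite. The first lemma carries this property from generic points to all points.

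\begin{lemma}\label{l:sign}
Let $S$ be semialgebraic. Then $N_S$ has sign $\varepsilon$ if and only if $\varepsilon(M-M^2)\succeq0$ on a dense subset of $O_S$. In that case, any semialgebraic curves $x(t)\in S$ and $\lambda(t)\in\hat N_S(x(t))$ satisfy
\begin{equation}\label{curve}
\varepsilon\ip{\lambda(t)}{x''(t)}\le0\qquad\text{for all small }t>0.
\end{equation}
\end{lemma}
\begin{proof}
For $p\in O_S$ and $u\in\R^n$, the curve $t\mapsto(\pi(p+tu),\nabla\phi_S(p+tu))$ lies in $\gph N_S$ and has velocity $((I-M)u,Mu)$ at $t=0$. This proves the ``only if'' part.

Conversely, the matrix inequality extends to all of $O_S$ by continuity. Put
$$\Gamma:=\{(\pi(p),s\nabla\phi_S(p))\mid p\in O_S,\ s>0\}\subseteq\gph N_S.$$
If $\lambda$ is a proximal normal at $x$, $\tau>0$ is small and $O_S\ni p_k\to x+\tau\lambda$, then $\pi(p_k)\to x$ and $\nabla\phi_S(p_k)/\tau\to\lambda$. So $\Gamma$ is dense in $\gph N_S$.

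Let $\zeta=(d,\eta)\in T_{\gph N_S}(z)$. By density, $(0,\zeta)$ lies in the closure of $\{(t,\zeta')\mid t>0,\ z+t\zeta'\in\Gamma\}$. Curve selection and a reparametrization give a semialgebraic curve $z(t)=z+t\zeta+o(t)$ in $\Gamma$, and then $z'(t)\to\zeta$. Write $z(t)=(\pi(p(t)),s(t)\nabla\phi_S(p(t)))$ with $p,s$ semialgebraic. By \eqref{M}, the inner product of the two components of $z'(t)$ is
$$\ip{(I-M)p'}{s'\nabla\phi_S+sMp'}=s\ip{(M-M^2)p'}{p'}.$$
Letting $t\downarrow0$ gives $\varepsilon\ip{d}{\eta}\ge0$.

Finally, the curves in \eqref{curve} are smooth for small $t>0$. Since $\pm x'(t)\in T_S(x(t))$, we have $\ip{\lambda}{x'}\equiv0$, and hence $\varepsilon\ip{\lambda}{x''}=-\varepsilon\ip{x'}{\lambda'}\le0$.
\end{proof}

The cone $T''_S$ records all scales between $t^2$ and $t$. To treat them one at a time, we put for rational $\alpha>1$
$$T^\alpha_S(x;d):=\limsup_{t\downarrow0}\frac{S-x-td}{\frac12t^\alpha}.$$
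For $\alpha=2$ this is the outer second-order tangent set.

\begin{lemma}\label{l:radial}
Let $S$ be semialgebraic, let $N_S$ have sign $\varepsilon$, and suppose $A:=T^\alpha_S(x;d)\ne\emptyset$. For every $p\in\R^n$, the function $s\mapsto d(sp,A)/s$ on $(0,\infty)$ is nonincreasing if $\varepsilon=+1$ and nondecreasing if $\varepsilon=-1$.
\end{lemma}
\begin{proof}
Let $q\in\R^n$, and select semialgebraically a point $w(t)$ of $2t^{-\alpha}(S-x-td)$ nearest to $q$. By \eqref{lim}, $w(t)$ is bounded and converges to a point $w$ of $A$ nearest to $q$. Put $x(t):=x+td+\frac12t^\alpha w(t)$ and $\lambda(t):=q-w(t)\in\hat N_S(x(t))$. Termwise differentiation gives $t^{2-\alpha}x''(t)\to\frac12\alpha(\alpha-1)w$. So \eqref{curve} yields $\varepsilon\ip{q-w}{w}\le0$. For $r>0$ with $\varepsilon(r-1)\ge0$ it follows that
$$d(rq,A)^2\le\|r(q-w)+(r-1)w\|^2\le r^2d(q,A)^2+(r-1)^2\|w\|^2.$$
Take $q=sp$. The continuous function $\psi(s):=d(sp,A)^2/s^2$ then satisfies $\psi(s+\varepsilon\tau)\le\psi(s)+O(\tau^2)$ as $\tau\downarrow0$, for every $s>0$. Its upper Dini derivative in direction $\varepsilon$ is therefore nonpositive everywhere, which gives the monotonicity.
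\end{proof}

\section{The Two Inclusions for an Abstract Set}
\subsection{The Inclusion \Ip}
We say that $S$ has the \emph{local support property} if for every $x\in S$ and $\lambda\in\hat N_S(x)$ one has $\ip{\lambda}{y-x}\le0$ for all $y\in S$ near $x$. The neighborhood may depend on both $x$ and $\lambda$. By the gradient inequality, this holds exactly when every B-stationary point of every differentiable convex function on $S$ is a local minimizer. Convex sets have the property, and it passes directly to finite unions and to products.

\begin{lemma}\label{l:marg}
Let $S$ have the local support property. Let $\Psi(y,p)$ be a convex quadratic function that is strongly convex in $y$, and put $\psi(p):=\min_{y\in S}\Psi(y,p)$. If $\psi$ is $C^2$ near $p$, then $\nabla^2\psi(p)\succeq0$.
\end{lemma}
\begin{proof}
Fix $u$ and $t_k\downarrow0$, and let $y_k$ minimize $\Psi(\cdot,p+t_ku)$ on $S$. Along a subsequence, $y_k$ converges to a minimizer $y$ of $\Psi(\cdot,p)$ on $S$. Then $-\nabla_y\Psi(y,p)\in\hat N_S(y)$. Also $\nabla_p\Psi(y,p)=\nabla\psi(p)$, because $\Psi(y,\cdot)-\psi$ is minimal at $p$. For large $k$, convexity and local support give
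$$\psi(p+t_ku)\ge\psi(p)+\ip{\nabla_y\Psi(y,p)}{y_k-y}+t_k\ip{\nabla\psi(p)}{u}\ge\psi(p)+t_k\ip{\nabla\psi(p)}{u}.$$
Hence $\nabla^2\psi(p)(u,u)\ge0$.
\end{proof}

The next proof follows a curve of optimal points on shrinking balls, a familiar device in semialgebraic optimization; compare \cite{di,pham}.

\begin{theorem}[Characterization of \Ip]\label{t:plus}
For a closed semialgebraic set $S$, the following are equivalent:
\begin{enumerate}[{\rm(i)}]
\item $S$ satisfies \Ip;
\item $\sigma_{T^2_S(x;d)}(\lambda)\le0$ whenever $\lambda$ is a proximal normal at $x\in S$ and $d\in T_S(x)\cap\{\lambda\}^\perp$;
\item $S$ has the local support property;
\item $M_S\succeq0$ on a dense subset of $O_S$;
\item $N_S$ has sign $+1$.
\end{enumerate}
In this case $sT^2_S(x;d)\subseteq T^2_S(x;d)$ for all $s\ge1$.
\end{theorem}
\begin{proof}
(i)$\Rightarrow$(ii) is Lemma \ref{l:elem}(iii).

(ii)$\Rightarrow$(iii). Suppose that local support fails at $x=0$ for some $\lambda\in\hat N_S(0)$. Then
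$$v(t):=\max\{\ip{\lambda}{y}\mid y\in S,\ \|y\|\le t\}$$
is semialgebraic, positive for $t>0$, and $o(t)$. So $v(t)=t^\beta(a+o(1))$ with $a>0$ and $\beta>1$, and $v',v''>0$ for small $t$. Let $c(t)$ be a semialgebraic selection of maximizers. As $v$ is strictly increasing, $\|c(t)\|=t$. Hence $\ip{c/t}{c'}=1$ and $\|c'\|\ge1$.

The function $F(y):=v(\|y\|)-\ip{\lambda}{y}$ is nonnegative on $S$, vanishes along $c$, and is $C^2$ near $c(t)$. So $\mu:=-\nabla F(c(t))$ is a proximal normal at $c(t)$. Differentiating $F(c(t))=0$ twice, we get $\ip{\mu}{c'}=0$ and
$$\ip{\mu}{c''}=\nabla^2F(c)(c',c')=v''+\frac{v'}{t}\big(\|c'\|^2-1\big)>0.$$
Since $c''\in T^2_S(c;c')$, this contradicts (ii).

(iii)$\Rightarrow$(iv) is Lemma \ref{l:marg} with $\Psi(y,p)=\frac12\|y-p\|^2$.

(iv)$\Rightarrow$(v). By \eqref{M}, $M\succeq0$ implies $M-M^2\succeq0$. Apply Lemma \ref{l:sign}.

(v)$\Rightarrow$(i). Let $w\in T^2_S(x;d)$. Lemma \ref{l:radial} gives $sw\in T^2_S(x;d)$ for all $s\ge1$, which is the last assertion. Lemma \ref{l:elem}(ii) then gives $w\in T''_S(x;d)$.
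\end{proof}

The chain rules for $T^2$ and $T''$ in \cite[Proposition 2.7]{oyz} assume MSCQ. The inclusion between the two sets is inherited without it.

\begin{proposition}[Calculus]\label{p:calc}
The class of closed semialgebraic sets satisfying \Ip\ contains the convex ones. It is stable under finite unions, finite products, finite intersections, affine preimages, closures of affine images, and passage to a tangent cone.
\end{proposition}
\begin{proof}
Convex sets, unions and products are covered by Theorem \ref{t:plus}(iii). An intersection is the preimage of a product under the diagonal map. Now let $S$ be in the class, let $a$ be affine, and let $S'\subseteq\R^k$ be one of $a^{-1}(S)$, $\cl a(S)$ and $T_S(x)$. We may assume $S'\ne\emptyset$. For $t>0$ define $\psi(t,p)$ to be, respectively,
\begin{gather*}
\min_{z\in\R^k,\ y\in S}\ \tfrac12\|z-p\|^2+t^{-1}\|a(z)-y\|^2,\\
\min_{y\in S}\ \tfrac12\|a(y)-p\|^2+t\|y\|^2,\qquad
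\min_{y\in S}\ \tfrac12\|t^{-1}(y-x)-p\|^2.
\end{gather*}
In each case $\psi$ is semialgebraic and $\psi(t,p)\to\phi_{S'}(p)$ as $t\downarrow0$. In the first case this is the convergence of the quadratic penalty method, in the second it is immediate, and in the third it is \eqref{lim}.

Let $Z$ consist of the points of $(0,\infty)\times\R^k$ near which $\psi$ is not $C^2$. Then $\dim Z\le k$, so $\dim(\cl Z\setminus Z)<k$. Thus $(0,p)\notin\cl Z$ for a dense set of $p$. Around such a $p$ there is a fixed ball on which $\psi(t,\cdot)$ is $C^2$ for all small $t$, hence convex by Lemma \ref{l:marg}. The limit $\phi_{S'}$ is convex on this ball. So $S'$ satisfies Theorem \ref{t:plus}(iv).
\end{proof}

Intersecting with thin convex cones makes local support directional, and it identifies the asymptotic cone.

\begin{proposition}\label{p:dir}
Let $S$ be semialgebraic and satisfy \Ip. Let $x\in S$ and $d\in T_S(x)$.
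\begin{enumerate}[{\rm(i)}]
\item $T''_S(x;d)=T_{T_S(x)}(d)$.
\item If $\sigma_{T''_S(x;d)}(\lambda)\le0$, then there are $\rho,\delta>0$ such that $\ip{\lambda}{y-x}\le0$ for all $y\in S\cap(x+V_{\rho,\delta}(d))$.
\end{enumerate}
\end{proposition}
\begin{proof}
For $d=0$, (i) is trivial and (ii) is local support. Let $d\ne0$, $x=0$ and $T:=T_S(0)$.

(i) One inclusion is Lemma \ref{l:elem}(i). Suppose $w\in T''_S(0;d)\setminus T_T(d)$, and take $y_k=t_k(d+\frac12r_kw_k)\in S$ as in the definition. Let $B$ be a closed ball centered at $w$ and disjoint from $T_T(d)$. For small $r>0$, the set $d+(0,r]B$ misses $T$, and $Q:=\R_+(d+[0,r]B)$ is a closed convex semialgebraic cone. Thus $T_{S\cap Q}(0)\subseteq T\cap Q=\R_+d$, and $\{d\}^\perp\subseteq\hat N_{S\cap Q}(0)$.

By Proposition \ref{p:calc}, $S\cap Q$ has the local support property. Apply it to the vectors of a basis of $\{d\}^\perp$ and to their negatives. It follows that $S\cap Q$ lies in $\R d$ near $0$. Since $y_k\in S\cap Q$ for large $k$, we obtain $w\in\R d\subseteq T_T(d)$, a contradiction.

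(ii) By Lemma \ref{l:elem}(i), $\lambda\in\hat N_T(d)$ and $\ip{\lambda}{d}=0$. The cone $T$ has the local support property by Proposition \ref{p:calc}. Hence $\ip{\lambda}{\cdot}\le0$ on $T\cap Q$, where now $Q:=\R_+B_r(d)$ with a small $r\in(0,\|d\|)$. Therefore $\lambda\in\hat N_{S\cap Q}(0)$. Local support for $S\cap Q$ gives the assertion, as $Q$ contains a directional neighborhood of $d$.
\end{proof}

\subsection{The Inclusion \Imi\ and the Case of Equality}
Statement (ii) of the next theorem is classical for a convex polyhedron. The theorem identifies all semialgebraic sets for which it is true.

\begin{theorem}[Characterization of \Imi]\label{t:minus}
For a closed semialgebraic set $S$, the following are equivalent:
\begin{enumerate}[{\rm(i)}]
\item $S$ satisfies \Imi;
\item if $x$ is a local minimizer of a $C^2$ function $f$ on $S$, $d\in T_S(x)$ and $\nabla f(x)d=0$, then $\nabla^2f(x)(d,d)\ge0$;
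\item for all $x\in S$ and $d\in T_S(x)$, one has $x+td\in S$ for all small $t>0$;
\item on a dense subset of $O_S$, $M_S$ has no eigenvalue in $(0,1)$;
\item $N_S$ has sign $-1$.
\end{enumerate}
In this case $T^2_S(x;d)$ contains $0$ and is star-shaped with respect to $0$.
\end{theorem}
\begin{proof}
Each of (i) and (iii) gives $0\in T^2_S(x;d)$, and hence (ii) by Proposition \ref{p:oyz}(i).

(ii)$\Rightarrow$(iv). Let $p\in O_S$ and $x:=\pi(p)$. Every $y\in S$ satisfies
$$\phi_S(p+y-x)\le\tfrac12\|p-x\|^2=\phi_S(p).$$
So $x$ is a local minimizer on $S$ of any $C^2$ function $f$ that agrees with $y\mapsto-\phi_S(p+y-x)$ near $x$. Let $Mu=\theta u$ with $\|u\|=1$. Then $d:=\nabla\pi(p)u=(1-\theta)u$ belongs to $T_S(x)$, and $\nabla f(x)d=0$ by \eqref{M}. Now (ii) reads $-\theta(1-\theta)^2\ge0$, so $\theta\notin(0,1)$.

(iv)$\Rightarrow$(v) is Lemma \ref{l:sign}.

(v)$\Rightarrow$(iii). Select semialgebraically a point $x(t)=x+td+u(t)$ of $S$ nearest to $x+td$. By \eqref{lim}, $u(t)=o(t)$. If $u$ does not vanish for small $t$, then $u(t)=t^\beta(a+o(1))$ with $a\ne0$ and $\beta>1$. The normal $\lambda(t):=-u(t)\in\hat N_S(x(t))$ then satisfies $\ip{\lambda}{x''}=-\ip{u}{u''}<0$, contrary to \eqref{curve}.

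In particular, (v) gives $0\in T^\alpha_S(x;d)$ for every $\alpha$. So Lemma \ref{l:radial} applies to all these sets, and it shows that they are star-shaped.

(v)$\Rightarrow$(i). Let $w\in T''_S(x;d)$, with sequences $t_k,r_k$ as in the definition. Suppose $\delta_0:=d(w,T^2_S(x;d))>0$, and define
$$\Delta(t,\rho):=d(x+td+\rho w,S)/\rho\qquad(t,\rho>0).$$
Then $\Delta(t,\frac12t^2)\to\delta_0$ by \eqref{lim}, whereas $\Delta(t_k,\frac12t_kr_k)\to0$.

For $\delta\in(0,\delta_0)$, let $\rho_\delta(t)$ be the least $\rho\ge\frac12t^2$ with $\Delta(t,\rho)\le\delta$. This semialgebraic function is defined at $t_k$ for large $k$, and hence for all small $t$. By continuity in $\rho$, $\Delta(t,\rho_\delta(t))=\delta$ for small $t$. Moreover $\rho_\delta(t_k)\le\frac12t_kr_k=o(t_k)$. Therefore
$$\rho_\delta(t)=\tfrac12t^{\alpha_\delta}(a_\delta+o(1))\qquad\text{with }a_\delta>0,\ \alpha_\delta\in\mathbb Q\cap(1,2].$$
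Letting $t\downarrow0$ in $\Delta(t,\rho_\delta(t))=\delta$ and using \eqref{lim}, we find
\begin{equation}\label{level}
d\big(a_\delta w,T^{\alpha_\delta}_S(x;d)\big)/a_\delta=\delta.
\end{equation}
There are uncountably many $\delta$ and only countably many exponents. So $\alpha_\delta=\alpha_{\delta'}$ for some $\delta<\delta'$. Since $\rho_\delta\ge\rho_{\delta'}$, we have $a_\delta\ge a_{\delta'}$. Lemma \ref{l:radial} and \eqref{level} now give $\delta\ge\delta'$, a contradiction.
\end{proof}

Property (iii) holds for complements of open convex sets, and it passes to finite unions, finite intersections and affine preimages. For convex sets, its connection with polyhedrality goes back to Klee \cite{klee}. In the next theorem, \Ip\ takes the place of convexity.

\begin{theorem}[Equality]\label{t:equal}
A closed semialgebraic set $S$ satisfies $T^2_S(x;d)=T''_S(x;d)$ for all $x\in S$ and $d\in T_S(x)$ if and only if it is a finite union of convex polyhedra.
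\end{theorem}
\begin{proof}
Such a union satisfies statement (iii) of both Theorem \ref{t:plus} and Theorem \ref{t:minus}.

Conversely, if equality holds, then $N_S$ has both signs, and $M=M^2$ on $O_S$ by Lemma \ref{l:sign}. The Laplacian of $\phi_S$ is the trace of the projector $M$, so it is locally constant. Hence $\phi_S$ is smooth on $O_S$ and the entries $M_{ij}$ are harmonic. The function $\sum M_{ij}^2=\operatorname{tr}M$ is locally constant, and its Laplacian is $2\sum\|\nabla M_{ij}\|^2$. So $M$ is constant on each of the finitely many components $O_1,\dots,O_r$ of $O_S$.

On $O_i$ we thus have $\pi(p)=(I-M)p+b$, and \eqref{M} gives $(I-M)b=0$. That is, $\pi$ agrees on $O_i$ with the orthogonal projection onto an affine subspace $E_i$. By density,
\begin{equation}\label{flat}
\forall q\in\R^n\ \ \exists i:\qquad d(q,S)=d(q,E_i).
\end{equation}
Choose finitely many affine functions such that each $E_i$ is the common zero set of some of them. Their sign patterns partition $\R^n$ into finitely many convex cells, and a cell that meets $E_i$ lies in $E_i$.

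Let $P$ be a cell and $x\in P\cap S$. Take $q\in P$ with $\|q-x\|<\frac12d(x,E_j)$ for all $E_j$ not containing $x$. The index $i$ in \eqref{flat} satisfies $d(q,E_i)\le\|q-x\|$, so $x\in E_i$. Then $q\in P\subseteq E_i$, and $q\in S$ by \eqref{flat}. Thus $P\cap S$ is open and closed in $P$, and $P\subseteq S$. Being closed, $S$ is the union of the closures of the cells that it meets.
\end{proof}

\section{Optimality Conditions for Problem \eqref{op}}
In this section $K$ is fixed, closed and semialgebraic. The dimension $n$ and the $C^2$ mappings $f,g$ are arbitrary. In particular, $f$ and $g$ need not be semialgebraic.

\begin{theorem}[Sufficient Condition without a Curvature Term]\label{t:suf}
The set $K$ satisfies \Ip\ if and only if the following is true for every problem \eqref{op}: whenever $\bar x\in C$, $d\ne0$, $\nabla g(\bar x)d\in T_K(g(\bar x))$ and some $\lambda$ satisfies \eqref{suf0}, second-order growth holds at $\bar x$ in direction $d$.
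\end{theorem}
\begin{proof}
Assume \Ip\ and \eqref{suf0}. If growth fails, there are $t_k\downarrow0$ and $d_k\to d$ such that $x_k:=\bar x+t_kd_k\in C$ and $f(x_k)\le f(\bar x)+o(t_k^2)$. The differences $g(x_k)-g(\bar x)$ eventually lie in any given directional neighborhood of $\nabla g(\bar x)d$. Proposition \ref{p:dir}(ii) therefore gives $\ip{\lambda}{g(x_k)-g(\bar x)}\le0$ for large $k$. Hence
$$f(x_k)-f(\bar x)\ge L(x_k,\lambda)-L(\bar x,\lambda)=\tfrac12t_k^2\nabla^2_{xx}L(\bar x,\lambda)(d,d)+o(t_k^2),$$
a contradiction.

For the converse we verify Theorem \ref{t:plus}(ii), which is trivial for $d=0$. Let $\lambda$ be a proximal normal to $K$ at $\bar x$, and let $0\ne d\in T_K(\bar x)\cap\{\lambda\}^\perp$. Take $g(x)=x$ and $f(x)=-\ip{\lambda}{x}+\tau\|x-\bar x\|^2$ with $\tau>0$. Then \eqref{suf0} holds by Lemma \ref{l:elem}(iii), so $\bar x$ is locally optimal in direction $d$. Proposition \ref{p:oyz}(i) gives $\sigma_{T^2_K(\bar x;d)}(\lambda)\le2\tau\|d\|^2$. Let $\tau\downarrow0$.
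\end{proof}

Under \Ip, Proposition \ref{p:dir}(i) turns the middle condition of \eqref{suf0} into $\lambda\in\hat N_{T_K(g(\bar x))}(\nabla g(\bar x)d)$. So the test uses nothing about $K$ except its tangent cone.

\begin{theorem}[Necessary Condition without a Curvature Term]\label{t:nec}
The set $K$ satisfies \Imi\ if and only if the following is true for every problem \eqref{op}: whenever $\bar x$ is a local optimal solution in a direction $d\in T_C(\bar x)$ with $\nabla f(\bar x)d=0$, and MSCQ holds at $\bar x$ in direction $d$, some $\lambda\in\Lambda(\bar x;d)$ satisfies \eqref{nec0}.
\end{theorem}
\begin{proof}
Assume \Imi. By Theorem \ref{t:minus}, $A:=T^2_K(g(\bar x);\nabla g(\bar x)d)$ is nonempty and star-shaped with respect to $0$. So $-w\in T_A(w)$ for every $w\in A$. Thus $\ip{\lambda'}{w}\ge0$ for all $\lambda'\in\hat N_A(w)$ and, by passing to limits, for all $\lambda'\in N_A(w)$. Hence $\hat\sigma_A\ge0$, and the multiplier of Proposition \ref{p:oyz}(ii) satisfies \eqref{nec0}.

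Conversely, for $g(x)=x$ the MSCQ holds and $\nabla^2_{xx}L=\nabla^2f$. So the stated property implies Theorem \ref{t:minus}(ii).
\end{proof}

Together with Theorem \ref{t:equal}, these results show that the disjunctive setting of \cite{gf14} is the largest semialgebraic one with no curvature term at all.

\begin{corollary}
The optimality conditions of Theorems \ref{t:suf} and \ref{t:nec} are both valid for every problem \eqref{op} if and only if $K$ is a finite union of convex polyhedra.
\end{corollary}

For complementarity constraints, either condition alone forces polyhedrality.

\begin{corollary}
Let $K=\gph N_Q$ for a nonempty closed convex semialgebraic set $Q$. Then each of \Ip\ and \Imi\ holds for $K$ if and only if $Q$ is polyhedral.
\end{corollary}
\begin{proof}
If $Q$ is polyhedral, then $K$ is a finite union of convex polyhedra. Conversely, the linear isomorphism $(x,\lambda)\mapsto(x+\lambda,x)$ maps $K$ onto the graph of the projection $\pi$ onto $Q$, and it preserves both inclusions. Let $\pi$ be analytic near $p$. Under \Ip, local support puts the graph locally inside its tangent plane at $(p,\pi(p))$. Under \Imi, short tangent segments at this point lie in the graph. In both cases $\nabla^2\pi(p)=0$. Differentiating the identity in \eqref{M} then gives $M_Q(p)=M_Q(p)^2$.

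Such points $p$ are dense, so $Q$ satisfies both inclusions by Theorems \ref{t:plus} and \ref{t:minus}. By Theorem \ref{t:equal} it is a finite union of convex polyhedra. Being convex, it is polyhedral.
\end{proof}

The next example shows that the hypotheses cannot simply be dropped.

\begin{example}
Let $K:=\{(t,t^{3/2},t^2)\mid t\in J\}$ with $J=\{0,1,\frac12,\frac13,\dots\}$. The only nonzero tangent directions are the positive multiples of $d=(1,0,0)$ at the origin. Since $T^2_K(0;d)=\emptyset$, this set satisfies \Ip. Every $w\in T''_K(0;d)$ has $w_3=0$. So \eqref{suf0} holds at $\bar x=0$ for $g(x)=x$, $f(x)=\frac12x_1^2-x_3$ and $\lambda=(0,0,1)$. Yet $f=-\frac12t^2$ on $K$. Thus Theorems \ref{t:plus} and \ref{t:suf} fail for general closed sets. Taking $J=[0,1]$ instead shows that, for a semialgebraic set, the inclusion at the reference point alone is not enough.

Every closed subset of $\R$ has $T^2=T''=\R$ in its nonzero tangent directions. Hence the Cantor set shows that Theorems \ref{t:minus} and \ref{t:equal} also fail for general closed sets.
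\end{example}

\section{Decomposition into Convex Sets}
Finite unions of closed convex sets are the evident examples of \Ip. We now determine in which dimensions they are the only ones.

\begin{theorem}[Convex Decomposition]\label{t:dec}
Let $S\subseteq\R^n$ be closed and semialgebraic, and let it satisfy \Ip.
\begin{enumerate}[{\rm(i)}]
\item If $n\le2$, then $S$ is a finite union of convex sets.
\item If $n=3$, then $S$ is a countable union of convex sets.
\end{enumerate}
The conclusion of {\rm(i)} fails in general for every $n\ge3$, and that of {\rm(ii)} for every $n\ge4$.
\end{theorem}

We use Puiseux's theorem with a parameter \cite{paw} in the following form. Let $I$ be an open interval, let $\eta>0$ be continuous and semialgebraic on $I$, and let $\zeta$ be analytic and semialgebraic on $\{(t,y)\mid t\in I,\ 0<y<\eta(t)\}$. For every $t_0\in I$ outside a countable set, near $(t_0,0)$ either $\zeta=0$ or
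\begin{equation}\label{pui}
\zeta(t,y)=y^\beta U(t,y^{1/q}),
\end{equation}
where $\beta\in\mathbb Q$, $q$ is a positive integer, and $U$ is analytic and nonzero at $(t_0,0)$.

\begin{proof}
(i) The case $n=1$ is trivial. For $n=2$ take a cylindrical decomposition. Over each of finitely many open intervals, $S$ is a finite disjoint union of bands $\{\zeta_1(x_1)\le x_2\le\zeta_2(x_1)\}$, where $\zeta_1\le\zeta_2$ are analytic or infinite. Local support gives $\zeta_1''\ge0$ and $\zeta_2''\le0$ when these functions are finite. So each band is convex. The rest of $S$ consists of finitely many vertical intervals and points.

(ii) \emph{Step 1: smooth boundary points.} Suppose that, in suitable coordinates and inside a small open cylinder $V$, the boundary of $S$ is the graph of a $C^2$ function. Each open side of the graph is contained in $S$ or disjoint from it, and at least one is disjoint from it. By local support, the function is convex if the lower side misses $S$, and concave if the upper side does. So $S\cap V$ is convex, and the second fundamental form of the surface is semidefinite.

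The points of $\bd S$ near which $\bd S$ is not a $C^2$ surface form a semialgebraic set $Z$ with $\dim Z\le1$. By the above, $S\setminus Z$ is covered by countably many convex subsets of $S$. Apart from finitely many points and straight pieces, $Z$ is a finite union of analytic semialgebraic arcs. After permuting and reflecting coordinates, each can be taken in the form
$$\gamma(t)=(t,\gamma_2(t),\gamma_3(t)),\quad t\in I,\qquad\gamma_2''>0,$$
where $\mu:=\gamma_3''/\gamma_2''$ either is constant or has a nowhere vanishing derivative. It suffices to show that, for all but countably many $t_0\in I$, a subarc around $\gamma(t_0)$ has its convex hull in $S$.

\emph{Step 2: the boundary near the arc.} Introduce coordinates $(t,y,z)$ on $I\times\R^2$ by
$$x=\gamma(t)+(0,\,y,\,\mu(t)y+z),$$
so that the $y$-axis points along $\gamma''(t)$. Take a cylindrical decomposition in these coordinates adapted to $\bd S$ and to $\{y=0\}$. For $t_0$ outside a countable set, there is a rectangle $R=\{|t-t_0|<r,\ 0<y<r\}$ over which $\bd S$ is a finite disjoint union of graphs $z=\zeta(t,y)$, each with $\zeta=0$ or of the form \eqref{pui}.

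Such a graph has a normal vector of the form $(*,-\mu-\zeta_y,1)$ in the original coordinates. By Step 1, the determinant of its second fundamental form is nonnegative:
\begin{equation}\label{det}
(\zeta_{tt}-\gamma_2''\zeta_y)\zeta_{yy}+\big[\mu''y\zeta_{yy}-(\mu'+\zeta_{ty})^2\big]\ge0.
\end{equation}
If $\zeta=0$, this forces $\mu$ to be constant.

Suppose that \eqref{pui} holds with $\beta>1$, and let $y\downarrow0$ at $t=t_0$. Then $\zeta_{tt}=o(\zeta_y)$ and $\zeta_y\zeta_{yy}>0$, so the first term of \eqref{det} is negative. The bracket is nonpositive if $\mu$ is constant, and tends to $-\mu'(t_0)^2<0$ otherwise. This contradicts \eqref{det}.

Hence $\beta\le1$. After shrinking $R$, there is $c>0$ such that every nonzero $\zeta$ satisfies $|\zeta|\ge cy$. Consider the connected wedge
$$W:=\{(t,y,z)\mid(t,y)\in R,\ |z|<cy\}.$$
We have shown that either $W$ misses $\bd S$, or $\mu$ is constant and $W\cap\{z=0\}\subseteq S$.

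In the first case $W\subseteq S$, because $W$ meets $S$. Indeed, $\gamma''(t_0)$ belongs to $T^2_S(\gamma(t_0);\gamma'(t_0))$, and so does $2\gamma''(t_0)$ by Theorem \ref{t:plus}. Thus $S$ contains points
$$\gamma(t_0)+\tau_k\gamma'(t_0)+\tau_k^2\gamma''(t_0)+o(\tau_k^2),\qquad\tau_k\downarrow0.$$
Their coordinates are $t=t_0+\tau_k+o(\tau_k^2)$, $y=\frac12\tau_k^2\gamma_2''(t_0)+o(\tau_k^2)$ and $z=o(\tau_k^2)$. So they lie in $W$ for large $k$.

\emph{Step 3: convex hulls of subarcs.} Let $x=\sum\theta_i\gamma(t_i)$ be a convex combination with $|t_i-t_0|\le\ell$. Put $t:=\sum\theta_it_i$ and $v:=\sum\theta_i(t_i-t)^2$. Taylor's formula gives $x=\gamma(t)+\frac12v\gamma''(t)+O(\ell v)$, uniformly in the combination. Thus $y=\frac12v\gamma_2''(t)+O(\ell v)$ and $z=O(\ell v)$. For small $\ell$, the point $x$ therefore lies on $\gamma$ or in $W$. If $\mu$ is constant, then $z$ is an affine function of $x$ that vanishes on $\gamma$, so $z=0$ at $x$. In all cases $x\in S$, which proves (ii).

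The last assertion follows from Examples \ref{e:3} and \ref{e:4} below, by taking products with a Euclidean space.
\end{proof}

\begin{example}\label{e:3}
Identify $\R^3$ with the monic cubics in a variable $\xi$. Let $S$ consist of those that do not have three distinct real roots. This set is closed and semialgebraic. We check local support at $p\in S$, which gives \Ip.
\begin{itemize}
\item If $p$ has a nonreal root, it is an interior point.
\item If $p=(\xi-r)^2(\xi-s)$ with $s\ne r$, fix a small $\tau>0$. Near $p$, the set $S$ coincides with the convex set of cubics $q$ such that $(r-s)q\ge0$ on $[r-\tau,r+\tau]$.
\item If $p=(\xi-r)^3$, let $q$ have degree at most $2$ and $q(r)\ne0$. As $t\downarrow0$, the roots of $p+tq$ are $r+t^{1/3}(\omega+o(1))$, where $\omega$ runs over the cube roots of $-q(r)$. Two of them are nonreal. Hence $T_S(p)=\R^3$ and $\hat N_S(p)=\{0\}$.
\end{itemize}
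Now let $r_k:=4^{-k}$ and $p_k:=(\xi-r_k)^2(\xi-\frac12r_k)\in S$. For $j<k$ we have $p_j(r_k)<0$. For small $\theta>0$, the cubic $(1-\theta)p_k+\theta p_j$ is then positive at $\frac34r_k$ and negative at $r_k$. So it has three distinct real roots. Consequently no convex subset of $S$ contains two of the $p_k$, and $S$ is not a finite union of convex sets.
\end{example}

The last example cuts a notch into every chord of the moment curve. Removing parts of the faces of a neighborly set is a known way to obstruct convex decompositions; see \cite{cib,kps} for this circle of ideas. Here all chords must be cut by one semialgebraic notch that preserves \Ip.

\begin{example}\label{e:4}
For $x\in\R^4$, let $\mathcal L_x$ be the linear functional on polynomials of degree at most $4$ with $\mathcal L_x(1)=1$ and $\mathcal L_x(\xi^j)=x_j$. Let $v,u,z$ be the values of $\mathcal L_x((\xi-x_1)^j)$ for $j=2,3,4$. Explicitly,
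$$v=x_2-x_1^2,\qquad u=x_3-3x_1x_2+2x_1^3,\qquad x_4=z+4x_1u+6x_1^2v+x_1^4.$$
Where $v>0$, put $s:=u/v^{3/2}$. The set
$$D:=\{x\mid\mathcal L_x(q^2)\ge0\ \text{if }\deg q\le2\}=\left\{x\ \middle|\ \begin{pmatrix}v&u\\u&z-v^2\end{pmatrix}\succeq0\right\}$$
is closed and convex, with nonempty interior. The second description comes from the basis $1$, $\xi-x_1$, $(\xi-x_1)^2-v$. Where $v>0$, it reads $z\ge v^2(1+s^2)$. For a small $\delta>0$, fixed below, define the closed semialgebraic set
$$S:=D\setminus\big\{x\mid v>0,\ |s|<\delta,\ z<v^2\big(1+2(\delta-|s|)^2\big)\big\}.$$

The points $\gamma(t):=(t,t^2,t^3,t^4)$ have $v=u=z=0$ and belong to $S$. The midpoint of two distinct such points has $v>0$, $s=0$ and $z=v^2$, so it is not in $S$. A convex subset of $S$ thus contains at most one point of $\gamma$. Hence $S$ is not a countable union of convex sets.

It remains to check local support at each $x\in S$. The substitutions $\xi\mapsto a\xi+b$ with $a>0$ induce affine bijections of $\R^4$. They send $(x_1,v,u,z)$ to $(ax_1+b,a^2v,a^3u,a^4z)$ and so preserve $D$ and $S$. We may therefore assume $x_1=0$ and $v\in\{0,1\}$.

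\emph{Case 1: $v=1$ and $|s|\ge\delta$.} Near $x$, points with $|s|<\delta$ satisfy $s^2>2(\delta-|s|)^2$. So $S$ coincides with the convex set $D$ near $x$.

\emph{Case 2: $v=1$ and $|s|<\delta$.} Define functions of $(x_1,x_2,x_3)$ by
$$F_\tau:=x_1^4+6x_1^2v+4x_1u+v^2\big(1+2(s-\tau)^2\big).$$
Since $(\delta-|s|)^2$ is the smaller of $(s-\delta)^2$ and $(s+\delta)^2$, the set $S$ coincides near $x$ with
$$\big(D\cap\{x_4\ge F_\delta\}\big)\cup\big(D\cap\{x_4\ge F_{-\delta}\}\big).$$
Up to terms of third order,
$$F_0(a,1+b,c)=1+2b+2a^2+b^2+2(c-2a)^2.$$
So $\nabla^2F_0(0,1,0)$ is positive definite. By continuity we can fix $\delta$ so that $\nabla^2F_{\pm\delta}(0,1,s)$ is positive definite for all $|s|\le\delta$. As $(x_1,x_2,x_3)=(0,1,s)$, the set $S$ is a union of two convex sets near $x$.

\emph{Case 3: $v=0$.} Then $u=0$ and $x=(0,0,0,z)$. Let $y\in D$ with $y_3\ne0$; necessarily $y_2>0$. At the point $x+\theta(y-x)\in D$ we have $v=\theta y_2+O(\theta^2)$ and $u=\theta y_3+O(\theta^2)$. So $|s|\to\infty$ as $\theta\downarrow0$, and this point lies in $S$ for small $\theta$. Such $y$ are dense in $D$, whence $S-x\subseteq D-x\subseteq T_S(x)$. Every $\lambda\in\hat N_S(x)$ therefore supports $S$ at $x$.

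Thus $S$ has the local support property, and it satisfies \Ip\ by Theorem \ref{t:plus}.
\end{example}

\section{Conclusion}
For a closed semialgebraic constraint set, the relative position of $T^2_K$ and $T''_K$ decides where curvature is needed. The inclusion $T^2_K\subseteq T''_K$ removes it from the sufficient condition, the opposite inclusion removes it from the necessary condition, and only finite unions of convex polyhedra satisfy both. The first class shares the basic calculus of convex sets, although from dimension four on its members need not be countable unions of convex sets. The proof of Theorem \ref{t:minus} uses the rationality of growth exponents. We leave open whether that theorem holds in every o-minimal structure.

\end{document}
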